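# Direct and Indirect Treatment Effects with Semi-Competing Risks: A Quadratic Equation for Additive Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks, a treatment can act on the terminal event directly or through the non-terminal event. The usual formulas for these effects assume that the two events have no unmeasured common cause. We allow such a cause to be a stochastic process of unknown law. It must be unaffected by the treatment and the non-terminal event, and it must enter the hazards additively, in the same way before and after the non-terminal event. Under smoothness and positivity, we show that in a two-arm randomized trial the error in sequential ignorability for new cases solves a quadratic equation with identifiable coefficients. No covariate, proxy or exclusion restriction is used. If the two coefficients never vanish together, at most two decompositions fit the data, and ignorability at time zero suffices for identification. Two decompositions can occur, but only on a nowhere dense set of models. If the observed process is Markov, the hazard-controlling formula of Deng, Wang and Zhou is correct unless the initial error takes one specific value. Under further smoothness and strength conditions, and given which root applies at time zero, we obtain finite-sample confidence bands of width $O\{(\log m)^{3/2}m^{-1/2}\}$ from $m$ observations. No estimator converges uniformly faster than $(\log m/m)^{1/2}$.

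**Keywords:** Additive hazards; Causal inference; Markov; Mediation; Unmeasured confounding.

## 1 Introduction

In semi-competing risks data, a non-terminal event such as relapse may precede a terminal event such as death (Fine et al., 2001). The two events can be associated for two reasons. Relapse may raise the risk of death, or an unrecorded decline in health may bring on both. Shared frailty models represent the second source by one random multiplier that is fixed at baseline (Xu et al., 2010). A mediation analysis has to separate the two sources, since only the first can carry an indirect effect.

Huang (2021) defined natural direct and indirect effects for such data and identified them by controlling the prevalence of the non-terminal event. Deng, Wang and Zhou (2024) controlled its hazard instead, and Breum et al. (2024) studied the corresponding separable effects. These approaches treat patients who relapse under treatment as comparable with those who relapse under control, given what has been measured. This is part of sequential ignorability, and randomization does not guarantee it.

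Existing ways around this assumption need other information or change the target. Deng et al. (2026a) study stochastic interventions, also allowing a frailty of fixed distribution, and Deng et al. (2026b) give a sensitivity analysis. Zheng and Zhou (2017) use covariates that modify the effect of treatment on the mediator, and Dukes et al. (2023) use proxies. Structural cumulative survival models accommodate unmeasured confounding through an instrument, but exclude a direct effect of that instrument (Martinussen et al., 2017; Ying and Tchetgen Tchetgen, 2023; Li et al., 2026). The timing-of-events method uses time-constant multiplicative heterogeneity together with covariates or repeated spells (Abbring and van den Berg, 2003).

In this article, we add an unmeasured process to the hazards of Deng, Wang and Zhou (2024). The process is external, acts additively, and has the same effect on death before and after relapse. Its law is restricted only by smoothness and positivity. Such confounding generally makes mortality after relapse depend on the time of relapse, which is a visible failure of Markovness. Our main result is an exact identity between this visible failure and the hidden failure of sequential ignorability. The law of the confounder cancels from the identity. Under a condition on the observed distribution, only a choice between two roots at time zero then remains. We show that this ambiguity is real but exceptional. Under stronger regularity conditions, we also determine the best rate of estimation up to a factor of $\log m$.

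Three ingredients are known. Additive hazards preserve the balance of randomized groups among survivors (Aalen et al., 2015). The mixed derivative of a log survival function is a classical measure of dependence (Dabrowska, 1988). Identification up to the roots of a quadratic occurs in linear systems with heteroskedastic errors (Rigobon, 2003). To our knowledge, the identity below and its consequences are new.

## 2 Framework and notations

Let $Z\in\{0,1\}$ be the treatment and $t^*$ the end of study. In world $(z_1,z_2)$, the non-terminal event is generated under treatment $z_1$ and the terminal event under treatment $z_2$. Write $F(t;z_1,z_2)$ for the probability of a terminal event by time $t$ in that world. As in Deng, Wang and Zhou (2024), the natural direct and indirect effects are

$$
\Delta_{\rm DE}(t)=F(t;0,1)-F(t;0,0),\qquad \Delta_{\rm IE}(t)=F(t;1,1)-F(t;0,1).
$$

Let $T_1$ and $T_2$ be the actual non-terminal and terminal event times, and let $C\le t^*$ be the censoring time. We call $T_1$ the onset time. Put $\mathcal T=\{(s,t):0\le s\le t\le t^*\}$.

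**Assumption 1 (Randomized trial).** $Z$ is independent of the potential event processes, and the actual processes are those of world $(Z,Z)$. Also, $C$ is independent of $(T_1,T_2)$ given $Z$, and $P(Z=z,C=t^*)>0$ for $z=0,1$.

**Assumption 2 (Additive confounding).** There is a pair of measurable processes $(V,W)$ with integrable paths, common to all worlds. Given these paths, the events in world $(z_1,z_2)$ follow an illness–death process that starts event-free and has the nonnegative hazards

$$
\begin{aligned}
\text{non-terminal event:}&\quad a_{z_1}(t)+V(t),\\
\text{terminal event:}&\quad b_{z_2}(t)+\gamma_{z_2}(t)\,n_1+W(t).
\end{aligned}
$$

Here $n_1\in\{0,1\}$ is the status of the non-terminal event just before $t$, and $a_z,b_z,\gamma_z$ are unknown deterministic functions.

When $V=W=0$, this is the model behind Decomposition 2 of Deng, Wang and Zhou (2024), with six free hazard functions. In general, their Markov and cross-world assumptions hold given the unmeasured paths. The processes $V$ and $W$ may be strongly dependent and need not be functions of finitely many random variables. The function $\gamma_z$ is the causal effect of the non-terminal event on the terminal hazard. We write

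$$
\theta(t)=\gamma_1(t)-\gamma_0(t)
$$

for its interaction with treatment.

**Remark 1.** Additivity of the treatment effects before onset is closely tied to controlling the hazard. Consider two latent types with arbitrary hazards. Among event-free individuals at $t$, changing $z_2$ from 0 to 1 multiplies the odds of the first type by $\exp\{B_2(t)-B_1(t)\}$. Here $B_j$ is the treatment effect on the cumulative hazard of death before onset in type $j$. If the types have different onset hazards at $t$, the population onset hazard is unchanged only if $B_1(t)=B_2(t)$. The same argument applies with the two events exchanged. The use of the same $W$ before and after onset is a further restriction.

Define

$$
K(s,t)=\mathbb E\exp\Big\{-\int_0^sV-\int_0^tW\Big\},\qquad (s,t)\in\mathcal T.
$$

In arm $z$, let $p_z(t)$ be the probability of being event-free at $t$. Let $g_z(s,t)\,ds$ be the probability of onset in $ds$ and survival to $t$. Both are identifiable under Assumption 1.

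**Assumption 3 (Smoothness and positivity).** The functions $a_z,b_z,\gamma_z$ are $C^1$, and $K$ is $C^3$ on $\mathcal T$. The continuous version of $g_z$ is positive on $\mathcal T$.

The paths of the confounder need not be smooth. For example, $K$ is analytic on $\mathcal T$ when $(V,W)$ is a function of a homogeneous finite-state Markov chain. We measure confounding by

$$
c(s,t)=\partial_s\partial_t\log K(s,t).
$$

If $V$ and $W$ are bounded and right-continuous, then $c(0,0)=\operatorname{cov}\{V(0),W(0)\}$.

The observed hazards of onset, of death before onset, and of death after onset at $s$ are

$$
\lambda_z(t)=\frac{g_z(t,t)}{p_z(t)},\qquad \nu_z(t)=-\frac{p_z'(t)}{p_z(t)}-\lambda_z(t),\qquad h_z(s,t)=-\partial_t\log g_z(s,t).
$$

From them we form the identifiable functions

$$
\alpha=\lambda_1-\lambda_0,\qquad J_z=-\partial_sh_z,\qquad \theta_{\rm obs}(s,t)=\{h_1(s,t)-\nu_1(t)\}-\{h_0(s,t)-\nu_0(t)\}.
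$$

The observed process is Markov in both arms exactly when $J_0\equiv J_1\equiv0$.

## 3 Natural direct and indirect effects

### 3.1 An equation for the error in sequential ignorability

The following functions depend only on the observed law and $\theta$:

$$
\begin{aligned}
\beta(s,t)&=\theta(t)-\theta_{\rm obs}(s,t),\\
\ell(s,t)&=\log\frac{\lambda_1(s)}{\lambda_0(s)}+\int_s^t\beta(s,u)\,du,\\
\pi(s,t)&=\partial_s\ell(s,t)+\alpha(s).
\end{aligned}\tag{1}
$$

Two further functions depend on the observed law alone:

$$
D(t)=\alpha(t)+\frac{d}{dt}\log\frac{\lambda_1(t)}{\lambda_0(t)},\qquad Q(t)=\alpha(t)\Big\{\frac{J_1(t,t)}{\lambda_0(t)}-\frac{J_0(t,t)}{\lambda_1(t)}\Big\}.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) The three population hazards in world $(z_1,z_2)$ are $\lambda_{z_1}(t)$, $\nu_{z_2}(t)$ and $h_{z_2}(s,t)+(z_2-z_1)\beta(s,t)$. Moreover,*

$$
1-F(t;z_1,z_2)=e^{-\int_0^t(\nu_{z_2}-\nu_{z_1})}\Big\{p_{z_1}(t)+\int_0^tg_{z_1}(s,t)\,e^{-(z_2-z_1)\int_s^t\theta}\,ds\Big\}.\tag{2}
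$$

*(ii) Throughout $\mathcal T$,*

$$
\beta\pi=(e^{\ell}-1)J_1-(1-e^{-\ell})J_0.\tag{3}
$$

*(iii) For every $t$, the numbers $\beta(t,t)$ and $\pi(t,t)$ are the two roots of*

$$
x^2-D(t)x+Q(t)=0.\tag{4}
$$

By part (i), the assumption that controls the hazard of the non-terminal event remains true under this confounding. Sequential ignorability for death after onset can fail, and $\beta$ is exactly its error given the onset time. We therefore say that *sequential ignorability holds* if $\beta\equiv0$, and that it *holds at time zero* if $\beta(0,0)=0$. Appendix A shows that $c(0,0)=0$ is enough for the latter. This covers confounders that start at a common value and diverge during follow-up.

**Remark 2.** In this model, the assumption that controls the prevalence is equivalent to $\theta\equiv0$. The prevalence odds are the ratio of the second term in braces in (2) to the first, so they are free of $z_2$ if $\theta\equiv0$. Conversely, if they are free of $z_2$, then $u(t)=\exp\int_0^t\theta$ satisfies

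$$
u(t)\int_0^tg_0(s,t)\,ds=\int_0^tg_0(s,t)u(s)\,ds.
$$

This fails at any global extremum of $u$ whose value differs from $u(0)$. Hence $u$ is constant.

### 3.2 Identification of the decomposition

Call a continuous function on $[0,t^*]$ a *solution* if (3) holds when that function replaces $\theta$ in (1). The set of solutions is determined by the observed law. It contains the $\theta$ of every model that satisfies Assumptions 1–3 and has that law.

**Assumption 4 (Relevance).** $D$ and $Q$ have no common zero in $[0,t^*]$.

This is a condition on the observed law. It holds, for example, if the hazard ratio for the non-terminal event is a constant other than one.

**Theorem 2.** *Under Assumptions 1–4 there are at most two solutions, and distinct solutions differ at time zero. Once it is specified which root of (4) equals $\beta(0,0)$, the functions $F$, $\Delta_{\rm DE}$, $\Delta_{\rm IE}$, $\gamma_0$, $\gamma_1$ and $c$ are identifiable. In particular, they are identifiable if sequential ignorability is assumed at time zero.*

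If $\beta(0,0)=0$ and $D^2>4Q$ throughout, continuity gives the explicit formula

$$
\theta(t)=\theta_{\rm obs}(t,t)+\tfrac12\Big[D(t)-\operatorname{sign}\{D(0)\}\sqrt{D(t)^2-4Q(t)}\Big],
$$

which can be substituted in (2). For Markov data the conclusion is simpler and does not need Assumption 4.

**Corollary 1.** *Suppose Assumptions 1–3 hold. If the observed process is Markov in both arms and $\beta(0,0)\ne D(0)$, then sequential ignorability holds. Decomposition 2 of Deng, Wang and Zhou (2024) then gives the true effects. Conversely, if sequential ignorability holds and $\alpha$ vanishes on no interval, the observed process is Markov in both arms.*

Thus, within the additive model and apart from the stated exceptions, a test of Markovness is a test of sequential ignorability. The next result shows that the second root cannot be ignored, although the data generically exclude it. We measure distance between models by the $C^3$ distance for $K$ and the $C^1$ distances for $a_z,b_z,\gamma_z$.

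**Theorem 3.** *(i) Let $t^*<\log(3/2)$. Two models satisfying Assumptions 1–4 have the observed hazards $\lambda_z=1+z$, $\nu_z=3$ and $h_z=4$. The total effect is positive for $t>0$. It is entirely indirect in one model and entirely direct in the other.*

*(ii) Among models satisfying Assumptions 1–4, those with two solutions form a nowhere dense set. For all the others, the effects are identifiable without specifying a root.*

### 3.3 Confidence bands and the rate of estimation

The coefficients of (4) involve derivatives of hazards at the boundary of $\mathcal T$, which are hard to estimate. The effects can still be estimated at nearly the parametric rate, because (3) holds on the whole triangle.

We observe $m$ independent copies of $(Z,X_1,\delta_1,X_2,\delta_2)$, where

$$
X_2=T_2\wedge C,\quad X_1=T_1\wedge X_2,\quad \delta_1=I(T_1\le X_2),\quad \delta_2=I(T_2\le C).
$$

Let $P_m$ be their empirical law. Let $\mathcal A$ consist of the events that fix $Z$, restrict each $\delta_j$ to a nonempty subset of $\{0,1\}$, and restrict each $X_j$ to an interval. Define

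$$
\operatorname{dist}(P,\widetilde P)=\sup_{A\in\mathcal A}\big|P(A)^{1/2}-\widetilde P(A)^{1/2}\big|.
$$

Put $k_z(s,t)=a_z(s)-\partial_s\log K(s,t)$. Let $\mathcal M_L$ be the class of models satisfying Assumptions 1–3 in which $\lambda_z,\nu_z,\gamma_z,c$ have $C^4$ norms at most $L$, $k_z\ge1/L$, and $P(Z=z,C=t^*)\ge1/L$. For $\zeta\in(0,1)$, *retain* each model in $\mathcal M_L$ whose observed law $\widetilde P$ satisfies

$$
\operatorname{dist}(\widetilde P,P_m)\le\eta_m:=2\big[m^{-1}\log\{144(2m)^4/\zeta\}\big]^{1/2}.
$$

The band for a curve runs between its pointwise infimum and supremum over the retained models.

**Assumption 5 (Strength).** For a given $\kappa>0$, we have $D(0)^2-4Q(0)\ge\kappa^2$, and $\max_{0\le s\le t}|\pi(s,t)|\ge\kappa$ for every $t$.

Without confounding, $\pi(s,t)=D(s)$ and $Q=0$, so this reduces to $|D(0)|\ge\kappa$.

**Theorem 4.** *Suppose the true model belongs to $\mathcal M_L$.*

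*(i) For every $m$, it is retained with probability at least $1-\zeta$. On this event the bands cover $F$, $\Delta_{\rm DE}$ and $\Delta_{\rm IE}$ at all times.*

*(ii) Suppose Assumption 5 holds and it is known whether $\beta(0,0)$ is the smaller or the larger root of (4). Keep only those retained models that make the same choice in their own quadratic. On the event in (i), for $m\ge m_0$, the bands still cover and have width at most*

$$
M(\log m)^{3/2}m^{-1/2}.
$$

*The constants $M$ and $m_0$ depend only on $L,\kappa,t^*,\zeta$.*

*(iii) If Assumption 5 holds and there is only one solution, the same bound holds without knowledge of the root. Here $m_0$ may depend on the true model.*

Some logarithmic loss is unavoidable, even with ignorability at time zero.

**Theorem 5.** *Fix $t\in(0,t^*]$, $\kappa=1/2$ and a sufficiently large $L$. There is $M'>0$ such that, for all large $m$ and every estimator $\widehat\Delta$,*

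$$
\sup P\Big\{|\widehat\Delta-\Delta_{\rm DE}(t)|\ge M'(\log m/m)^{1/2}\Big\}\ge M'.
$$

*The supremum is over models in $\mathcal M_L$ that satisfy Assumptions 4 and 5 and have $\beta(0,0)=0$ as the smaller root. The same holds for $\Delta_{\rm IE}(t)$.*

## 4 Discussion

The source of the identification can be described informally. Under Assumption 2, individuals who are event-free at time $s$ have the same distribution of confounders in both arms. Each $s$ therefore starts a new randomized trial. These trials share the same causal effects at a later time $t$, but they reach different prevalences of the non-terminal event by then. Comparing them separates the effect of treatment from the effect of the non-terminal event. Controlling the hazard keeps the trials balanced, and the prevalence supplies the variation between them.

The price is Assumption 2. It excludes confounders affected by treatment, such as graft-versus-host disease after transplantation. It also excludes a causal effect of onset that varies with the confounder or with the time since onset, and the method could mistake such an effect for confounding. The assumption is partly testable, because one function of one variable must solve an identity in two variables. In particular, it implies $D^2\ge4Q$. An empty set of retained models rejects $\mathcal M_L$ at level $\zeta$.

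Our inference results are theoretical. The bands require a smoothness bound and an infinite-dimensional optimization. We have not studied their computation or their width at realistic sample sizes. A factor of $\log m$ remains between Theorems 4 and 5.

## References

Aalen, O. O., Cook, R. J., and Røysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? *Lifetime Data Analysis*, 21:579–593.

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica*, 71:1491–1517.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Breum, M. S., Munch, A., Gerds, T. A., and Martinussen, T. (2024). Estimation of separable direct and indirect effects in a continuous-time illness-death model. *Lifetime Data Analysis*, 30:143–180.

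Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane. *Annals of Statistics*, 16:1475–1489.

Deng, Y., Wang, Y., and Zhou, X.-H. (2024). Direct and indirect treatment effects in the presence of semi-competing risks. *Biometrics*, 80. arXiv:2309.01721.

Deng, Y., Wei, H., Zeng, D., Song, R., and Zhou, X.-H. (2026a). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Deng, Y., Gilbert, P., Fong, Y., and Zhang, B. (2026b). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.

Dukes, O., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika*, 110:973–987.

Fine, J. P., Jiang, H., and Chappell, R. (2001). On semi-competing risks data. *Biometrika*, 88:907–919.

Huang, Y.-T. (2021). Causal mediation of semicompeting risks. *Biometrics*, 77:1143–1154.

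Li, Y., Deng, Y., and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J., and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. *Biometrics*, 73:1140–1149.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85:777–792.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, J., Kalbfleisch, J. D., and Tai, B. (2010). Statistical analysis of illness–death processes and semicompeting risks data. *Biometrics*, 66:716–725.

Ying, A. and Tchetgen Tchetgen, E. J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. *Biometrics*, 79:1597–1609.

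Zheng, C. and Zhou, X.-H. (2017). Causal mediation analysis on failure time outcome without sequential ignorability. *Lifetime Data Analysis*, 23:533–559.

# Appendix

## A Proof of Theorem 1

### A.1 Counterfactual hazards and cumulative incidence

Given $(V,W)$, the density of onset at $s$ with survival to $t$ in world $(z_1,z_2)$ is

$$
\Big[-\partial_s\exp\Big\{-\int_0^s(a_{z_1}+V)\Big\}\Big]\exp\Big\{-\int_0^t(b_{z_2}+W)-\int_s^t\gamma_{z_2}\Big\}.
$$

Average over $(V,W)$ by Tonelli's theorem, and do the same for the event-free probability. With $k_z=a_z(s)-\partial_s\log K$, this gives

$$
\begin{aligned}
g(s,t;z_1,z_2)&=k_{z_1}(s,t)K(s,t)\exp\Big\{-\int_0^sa_{z_1}-\int_0^tb_{z_2}-\int_s^t\gamma_{z_2}\Big\},\\
p(t;z_1,z_2)&=K(t,t)\exp\Big\{-\int_0^t(a_{z_1}+b_{z_2})\Big\}.
\end{aligned}\tag{S1}
$$

For $z_1=z_2=z$ these are $g_z$ and $p_z$. Hence $k_z>0$ and

$$
\lambda_z(t)=k_z(t,t),\qquad \nu_z(t)=b_z(t)-(\partial_t\log K)(t,t),
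$$

where $\partial_t$ acts on the second argument. It follows that

$$
k_1(s,t)-k_0(s,t)=\alpha(s),\qquad \partial_tk_z=-c,\qquad b_1-b_0=\nu_1-\nu_0.\tag{S2}
$$

Differentiating $\log g_z$ in $t$ gives

$$
h_z(s,t)=\nu_z(t)+\gamma_z(t)+\frac{c(s,t)}{k_z(s,t)}+\int_s^tc(v,t)\,dv.\tag{S3}
$$

By (S1) and (S2), passing from world $(z_1,z_1)$ to $(z_1,z_2)$ multiplies both $p$ and $g$ by $\exp\{-\int_0^t(\nu_{z_2}-\nu_{z_1})\}$. It multiplies $g$ by the further factor $\exp\{-(z_2-z_1)\int_s^t\theta\}$. This proves (2) and the formulas for the first two hazards. The third hazard is

$$
h_{z_1}+\nu_{z_2}-\nu_{z_1}+(z_2-z_1)\theta=h_{z_2}+(z_2-z_1)\beta.
$$

### A.2 Eliminating the confounder

By (S2) and (S3),

$$
\beta=\frac c{k_0}-\frac c{k_1}=\frac{\alpha c}{k_0k_1}=\partial_t\log\frac{k_1}{k_0}.\tag{S4}
$$

Since $k_z(s,s)=\lambda_z(s)$, definition (1) now gives $\ell=\log(k_1/k_0)$. Differentiating (S3) in $s$ yields

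$$
k_zJ_z=-\partial_sc+c\,\partial_s\log k_z+c\,k_z.\tag{S5}
$$

The term $\partial_sc$ is the same in both arms, so $k_1J_1-k_0J_0=c\pi$. Multiply this by $\alpha/(k_0k_1)$ and use (S4), together with

$$
\alpha/k_0=e^\ell-1,\qquad \alpha/k_1=1-e^{-\ell}.
$$

The result is (3).

Finally, $\ell(t,t)=\log\{\lambda_1(t)/\lambda_0(t)\}$. Differentiating along the diagonal gives $\beta(t,t)+\pi(t,t)=D(t)$, and (3) gives $\beta(t,t)\pi(t,t)=Q(t)$. This last step uses only (1) and (3), so it applies to every solution. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Identification

Let $\theta$ and $\widetilde\theta$ be any two solutions. Put $\varepsilon=\widetilde\theta-\theta$ and $\mathcal E(s,t)=\int_s^t\varepsilon$. By (1),

$$
\widetilde\ell=\ell+\mathcal E,\qquad \widetilde\beta=\beta+\varepsilon(t),\qquad \widetilde\pi=\pi-\varepsilon(s).\tag{S6}
$$

Both products $\beta\pi$ and $\widetilde\beta\widetilde\pi$ equal $Q$ on the diagonal. Hence

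$$
\varepsilon(t)\{\pi(t,t)-\beta(t,t)-\varepsilon(t)\}=0.\tag{S7}
$$

Suppose $\varepsilon(0)=0$. Let $[0,t_0]$ be the largest initial interval on which $\varepsilon$ vanishes, and suppose $t_0<t^*$.

First assume $\pi(t_0,t_0)\ne0$. Subtract the two versions of (3) at $s=t_0$, where $\widetilde\pi=\pi$. The right side of (3) is locally Lipschitz in $\ell$, so for some constant $M$,

$$
|\varepsilon(t)|\,|\pi(t_0,t)|\le M\int_{t_0}^t|\varepsilon|.
$$

Gronwall's inequality gives $\varepsilon=0$ on a right neighborhood of $t_0$.

Now assume $\pi(t_0,t_0)=0$. Then $\beta(t_0,t_0)\ne0$, since otherwise $D(t_0)=Q(t_0)=0$. The second factor in (S7) is therefore nonzero near $t_0$, and again $\varepsilon=0$ there.

Both cases contradict the choice of $t_0$. A solution is thus determined by its value at zero, and (4) allows at most two such values.

Given $\theta$, equation (2) determines $F$ and the effects. Where $\alpha(s)\ne0$, we recover $k_0=\alpha/(e^\ell-1)$ and $c=-\partial_tk_0$. Such $s$ are dense, because $\alpha=0$ on an interval would give $D=Q=0$ there. Continuity determines $k_0$, $k_1$ and $c$ everywhere, and (S3) then determines $\gamma_z$. ∎

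### B.2 Markov observations

If $J_0\equiv J_1\equiv0$, then $\theta_{\rm obs}$ is free of $s$. By (1), $\beta(s,t)=\beta(t,t)$ and $\pi(s,t)=D(s)-\beta(s,s)$. Equation (3) at $s=0$ becomes

$$
\beta(t,t)\{D(0)-\beta(0,0)\}=0.
$$

Hence $\beta\equiv0$. By Theorem 1(i), world $(z_1,z_2)$ is Markov with hazards $\lambda_{z_1},\nu_{z_2},h_{z_2}$. This is Decomposition 2.

Conversely, if $\beta\equiv0$ and $\alpha$ vanishes on no interval, (S4) and continuity give $c\equiv0$. By (S3), $h_z$ is then free of $s$. ∎

## C Proof of Theorem 3

### C.1 Two decompositions with the same observed law

The stated hazards correspond to

$$
p_z(t)=e^{-(4+z)t},\qquad g_0(s,t)=e^{-4t},\qquad g_1(s,t)=2e^{-s-4t}.\tag{S8}
$$

They give $D=1$, $Q=0$ and the total effect $e^{-4t}(t-1+e^{-t})$, which is positive for $t>0$.

In the first model, take $V=W=0$, $a_z=1+z$, $b_z=3$ and $\gamma_z=1$. The terminal hazards do not involve $z_2$, so $\Delta_{\rm DE}\equiv0$.

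In the second, take $a_z=z$, $b_z=3$ and $\gamma_z=z-1$. With probability $1/2$ each, let

$$
(V(t),W(t))=\Big(0,\ \frac{4e^t-6}{4e^t-3}\Big)\qquad\text{or}\qquad (V(t),W(t))=\Big(\frac{2e^t}{3-2e^t},\ 2\Big).
$$

Since $V\ge0$ and $W\ge-2$, all hazards are nonnegative. We have

$$
K(s,t)=\tfrac12(4e^{-t}-3e^{-2t})+\tfrac12(3-2e^s)e^{-2t}=2e^{-t}-e^{s-2t},
$$

and substitution in (S1) gives (S8). Since $\gamma_1=0$, the non-terminal event has no effect on death when $z_2=1$. Hence $\Delta_{\rm IE}\equiv0$.

### C.2 Generic uniqueness

For a given model, put $\varepsilon(t)=\pi(t,t)-\beta(t,t)$ and define $\widetilde\ell,\widetilde\beta,\widetilde\pi$ by (S6). Let

$$
\mathcal R=\widetilde\beta\widetilde\pi-(e^{\widetilde\ell}-1)J_1+(1-e^{-\widetilde\ell})J_0.
$$

Let $\mathcal O$ be the set of models for which there is $(s_0,t_0)\in\mathcal T$ such that $\varepsilon$ has no zero on $[0,t_0]$ and $\mathcal R(s_0,t_0)\ne0$. This set is open.

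Models in $\mathcal O$ have only one solution. Indeed, by Theorem 2, (S7) and continuity, a second solution would equal $\theta+\varepsilon$ on $[0,t_0]$. That would force $\mathcal R(s_0,t_0)=0$. It therefore suffices to show that every model with two solutions is a limit of models in $\mathcal O$.

Such a model has $\varepsilon(0)\ne0$. Choose a small $s_0>0$ with $\alpha(s_0)\ne0$, and then $t_0>s_0$ close to $s_0$. We can arrange that $\varepsilon$ has no zero on $[0,t_0]$ and that $\widetilde\ell(s_0,t_0)\ne0$. By (S5), $\mathcal R$ is affine in $\partial_sc$, with coefficient

$$
(e^{\widetilde\ell}-1)(1-e^{-\mathcal E})/k_1.
$$

This coefficient is nonzero at $(s_0,t_0)$.

Choose smooth $f$ and $q$, supported in small disjoint neighborhoods of $s_0$ and $t_0$, with

$$
f(s_0)=f'(s_0)=q(t_0)=0,\qquad f''(s_0)q'(t_0)\ne0.
$$

With probability $\omega$, replace $(V,W)$ by the pair defined by

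$$
e^{-\int_0^sV}=e^{-Ms}\pm\sqrt x\,f(s),\qquad e^{-\int_0^tW}=e^{-Mt}\pm\sqrt x\,q(t),
$$

using one fair random sign for both. For large $M$ and small $x\ge0$, the hazards are nonnegative. The new function $K$ is

$$
(1-\omega)K(s,t)+\omega\{e^{-M(s+t)}+xf(s)q(t)\}.
$$

For small $\omega>0$, Assumptions 3 and 4 and the nonvanishing conditions above persist.

Varying $x$ changes nothing near the diagonal, so it does not change $\varepsilon$. At $(s_0,t_0)$ it changes $\partial_s^2\partial_tK$ but no derivative of $K$ of order at most two. Thus $\mathcal R(s_0,t_0)$ is a nonconstant affine function of $x$. The perturbed model lies in $\mathcal O$ for all small $x$ with at most one exception. Letting $\omega\to0$ completes the proof. ∎

## D Proof of Theorem 4

### D.1 Coverage

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events picks out at most $S$ subsets of any $2m$ points. Then each of

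$$
\sup_A\frac{P(A)-P_m(A)}{P(A)^{1/2}},\qquad \sup_A\frac{P_m(A)-P(A)}{P_m(A)^{1/2}}
$$

exceeds $2\{m^{-1}\log(8S/\zeta)\}^{1/2}$ with probability at most $\zeta/2$. For $\mathcal A$ we may take $S=18(2m)^4$. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$, part (i) follows.

### D.2 Stability of the counterfactual cumulative incidence

In this subsection, $\lesssim$ hides constants that depend only on $L,\kappa,t^*$. A tilde marks a second model, and $\Delta f=\widetilde f-f$.

**Lemma 1.** *Let two models in $\mathcal M_L$ have $\operatorname{dist}(P,\widetilde P)\le\eta$, where $0<\eta\le1$. Suppose $\max_{s\le t}|\pi(s,t)|\ge\kappa$ for every $t$, and $|\pi(0,0)-\widetilde\beta(0,0)|\ge\kappa$. Then*

$$
\sup_{t,z_1,z_2}|\Delta F(t;z_1,z_2)|\lesssim\eta\log(e/\eta).
$$

*Proof.* Rescale time so that $t^*=1$. By (S2) and (S3), the functions $k_z,h_z,p_z,g_z,\ell$ have bounded $C^4$ norms in both models. The functions $\beta,\pi,J_z$ have bounded $C^3$ norms, and $p_z,g_z$ are bounded away from zero.

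*Step 1: from probabilities to hazards.* Let $0<r\le1$. Call $f$ an *$r$-weight* if

$$
|f|+r|\partial_sf|+r|\partial_tf|+r^2|\partial_s\partial_tf|\lesssim1.
$$

We claim that for $r$-weights, intervals $I\subset[0,r]$ and rectangles $R\subset[0,r]^2$,

$$
\Big|\int_If\,\Delta\lambda_z\Big|+\Big|\int_If\,\Delta\nu_z\Big|\lesssim\eta,\qquad \Big|\iint_{R\cap\mathcal T}f\,\Delta h_z\Big|\lesssim\eta r.\tag{S9}
$$

Put $G_z(t)=P(Z=z,C\ge t)$, $y_z^0=G_zp_z$ and $y_z(s,t)=G_z(t)g_z(s,t)$. Each of

$$
y_z^0(t),\quad \int_Iy_z^0\lambda_z,\quad \int_Iy_z^0\nu_z,\quad \int_{I\cap[0,t)}y_z(s,t)\,ds,\quad \iint_{R\cap\mathcal T}y_zh_z
$$

is the probability of an event in $\mathcal A$. Each therefore differs between the models by at most $2\eta$. The last is $O(r^2)$ in both models, so it differs by $O(\eta r)$.

Write $y_z\Delta h_z=\Delta(y_zh_z)-\widetilde h_z\Delta y_z$. For fixed $t$, integration by parts in $s$ shows that the integral of the last term over an interval is $O(\eta)$. Hence

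$$
\Big|\iint_{R\cap\mathcal T}y_z\Delta h_z\Big|\lesssim\eta r.
$$

Now expand $f/g_z$ by the fundamental theorem of calculus in both variables, starting from the corner of $R$ with smallest $s$ and largest $t$. The expansion uses only points of $\mathcal T$. It represents $f/g_z$ as a signed mixture of indicators of subrectangles, with bounded total mass. Since $1/G_z$ is bounded and monotone, $f/y_z$ has such a representation too. This proves the second bound in (S9).

The first bound follows in the same way from $y_z^0\Delta\lambda_z=\Delta(y_z^0\lambda_z)-\widetilde\lambda_z\Delta y_z^0$, its analogue for $\nu_z$, and the monotonicity of $y_z^0$. This step has not used the hypotheses involving $\kappa$.

*Step 2: a linear equation for the error.* Put $\varepsilon=\Delta\theta$, $\mathcal E(s,t)=\int_s^t\varepsilon$ and

$$
\rho(s,t)=\log\frac{\lambda_1(s)}{\lambda_0(s)}-\int_s^t\theta_{\rm obs}(s,u)\,du.
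$$

Then

$$
\Delta\ell=\Delta\rho+\mathcal E,\qquad \Delta\beta=\varepsilon(t)-\Delta\theta_{\rm obs},\qquad \Delta\pi=\partial_s\Delta\rho+\Delta\alpha-\varepsilon(s).
$$

Subtracting the two versions of (3) gives the exact equation

$$
\pi(s,t)\varepsilon(t)-\widetilde\beta(s,t)\varepsilon(s)-H(s,t)\mathcal E(s,t)=N(s,t),\tag{S10}
$$

where

$$
\begin{aligned}
H&=\int_0^1\big\{\widetilde J_1e^{\ell+x\Delta\ell}-\widetilde J_0e^{-\ell-x\Delta\ell}\big\}\,dx,\\
N&=H\Delta\rho+\pi\Delta\theta_{\rm obs}-\widetilde\beta(\partial_s\Delta\rho+\Delta\alpha)+(e^\ell-1)\Delta J_1-(1-e^{-\ell})\Delta J_0.
\end{aligned}
$$

The function $H$ has bounded $C^3$ norm.

Fix a smooth probability density with compact support in $(0,1)$, and let $\psi_I$ be its affine rescaling to a density on $I$. Let $I,I'\subset[0,r]$ be intervals, with $I'$ to the right of $I$ and $|I|\gtrsim r$. We claim that

$$
\Big|\int_{I'}\int_I\psi_I(s)N(s,t)\,ds\,dt\Big|\lesssim\eta/r.\tag{S11}
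$$

Integrate the terms containing $\partial_s\Delta\rho$ and $\Delta J_z=-\partial_s\Delta h_z$ by parts in $s$. There are no boundary terms. The integral becomes a finite sum of terms $r^{-2}\iint_{I\times I'}f\,\Delta u$, where $f$ is an $r$-weight and $u$ is one of $h_z,\nu_z,\alpha,\rho$. It suffices to bound each of these double integrals by $O(\eta r)$.

For $h_z$, this is (S9). For $\nu_z$ and $\alpha$, apply (S9) in one variable and integrate over the other. For $\rho$, fix $t$ and write

$$
\Delta\log\lambda_z=\Delta\lambda_z\int_0^1(\lambda_z+x\Delta\lambda_z)^{-1}dx.
$$

By (S9), this part contributes $O(\eta)$ to the integral over $s$. The part $\int_s^t\Delta\theta_{\rm obs}$ contributes $O(\eta r)$, by (S9) on $I\times[0,t]$. Integration over $t\in I'$ proves (S11).

Define the finite, nondecreasing function

$$
\Phi(r)=\sup_{0<s\le t\le r}s\,|\mathcal E(s,t)|.
$$

For $0<u\le v\le r$ and $f\in C^1$, integration by parts gives

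$$
\Big|\int_u^vf\varepsilon\Big|\le\Big(\sup|f|+\int_u^v|f'|\Big)\frac{\Phi(r)}u.\tag{S12}
$$

We shall show that $\Phi(1)\lesssim\eta$.

*Step 3: moving forward in time.* Since $\pi$ is Lipschitz, there is $\omega\in(0,1/2]$, depending only on the fixed constants, with the following property. For every $r\in(0,1)$, put $r'=\min\{(1+\omega)r,1\}$. Then there is an interval $I\subset[\omega r,r]$ of length $\omega r$ such that $\pi$ has constant sign and $|\pi|\ge\kappa/2$ on $I\times[r,r']$. To see this, take $I$ within distance $2\omega r$ of a maximizer of $|\pi(\cdot,r)|$.

Put $\bar\pi(t)=\int\psi_I(s)\pi(s,t)\,ds$. On $[r,r']$, the function $1/\bar\pi$ and its derivative are bounded. Average (S10) against $\psi_I$, divide by $\bar\pi$, and integrate from $r$ to $t$. By (S12) and the definition of $\Phi$,

$$
\Big|\int\psi_I\widetilde\beta\,\varepsilon(s)\,ds\Big|\lesssim\frac{\Phi(r)}{r^2},\qquad \Big|\int\psi_IH\mathcal E\,ds\Big|\lesssim\frac{\Phi(r)}r+|\mathcal E(r,t)|.
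$$

By (S11) and integration by parts in $t$, the term containing $N$ contributes $O(\eta/r)$. Hence, for $t\in[r,r']$,

$$
|\mathcal E(r,t)|\lesssim\frac{\Phi(r)+\eta}r+\int_r^t|\mathcal E(r,u)|\,du.
$$

Gronwall's inequality gives $\Phi(r')\lesssim\Phi(r)+\eta$. Repeating this a bounded number of times, we obtain, uniformly in $r$,

$$
\Phi(\min\{2r,1\})\lesssim\Phi(r)+\eta.\tag{S13}
$$

*Step 4: starting at time zero.* Let $r\le1/2$, $I_1=[r/4,r/2]$ and $I_2=[r/2,r]$. Put

$$
\pi_0=\pi(0,0),\qquad \beta_0=\widetilde\beta(0,0),\qquad B=\eta/r+\Phi(2r),
$$

$$
x_j=\int\psi_{I_j}\varepsilon\quad(j=1,2),\qquad x_3=\mathcal E(r,2r)/r.
$$

For $j=1,2$ and any interval $I'\subset[0,2r]$ to the right of $I_j$,

$$
\Big|\pi_0\int_{I'}\varepsilon-\beta_0|I'|x_j\Big|\lesssim B.\tag{S14}
$$

Indeed, integrate (S10) against $\psi_{I_j}(s)$ and over $t\in I'$, and apply (S11). On this region, $\pi-\pi_0$ and $\widetilde\beta-\beta_0$ are $O(r)$ and have bounded derivatives. By (S12), replacing $\pi,\widetilde\beta$ by $\pi_0,\beta_0$ costs $O\{\Phi(2r)\}$. The term $H\mathcal E$ has the same bound.

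Taking $I'=[r,2r]$ in (S14) shows that $\pi_0x_3-\beta_0x_1$ and $\pi_0x_3-\beta_0x_2$ are $O(B/r)$. So is $\pi_0x_2-\beta_0x_1$, because $\psi_{I_2}$ is a signed mixture of indicators of subintervals of $I_2$ with total mass $O(1/r)$. Now

$$
(\pi_0-\beta_0)x_2=(\pi_0x_2-\beta_0x_1)-(\pi_0x_3-\beta_0x_1)+(\pi_0x_3-\beta_0x_2).
$$

Since $|\pi_0-\beta_0|\ge\kappa$, we get $|x_2|\lesssim B/r$. Since $|\pi_0|\ge\kappa$, (S14) then gives

$$
\Big|\int_{I'}\varepsilon\Big|\lesssim\eta/r+\Phi(2r)\qquad\text{for every interval }I'\subset[r,2r].
$$

For $0<s\le t\le r_0\le1/2$, cut $[s,t]$ at the points $2^js$ and sum these bounds. This yields

$$
s|\mathcal E(s,t)|\lesssim\eta+s\{1+\log_2(r_0/s)\}\Phi(2r_0)\lesssim\eta+r_0\Phi(2r_0).
$$

By (S13), $\Phi(r_0)\le M\eta+Mr_0\Phi(r_0)$, with $M$ independent of $r_0$. Fix $r_0$ so that $Mr_0\le1/2$. Then $\Phi(r_0)\lesssim\eta$, and finitely many applications of (S13) give $\Phi(1)\lesssim\eta$.

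*Step 5: the cumulative incidence.* Since $\varepsilon$ is bounded, we now have $|\mathcal E(s,t)|\lesssim\min(1,\eta/s)$. By (S9), $\int_0^t\Delta\nu_z$ and $\Delta p_z$ are $O(\eta)$. Because $G_z=y_z^0/p_z$ and $g_z=y_z/G_z$, so are $\Delta G_z$ and all integrals of $\Delta g_z(\cdot,t)$ over intervals.

In (2), first change the observed functions while holding $\theta$ fixed. By integration by parts, this changes $F$ by $O(\eta)$. Then change $\theta$. We conclude that

$$
|\Delta F(t;z_1,z_2)|\lesssim\eta+\int_0^1\min(1,\eta/s)\,ds\lesssim\eta\log(e/\eta).\qquad∎
$$

### D.3 Width of the bands

On the event in part (i), every retained model is within distance $2\eta_m$ of the truth. For large $m$,

$$
\eta_m\log(e/\eta_m)=O\{(\log m)^{3/2}m^{-1/2}\}.
$$

By Lemma 1, it remains to keep $\widetilde\beta(0,0)$ away from $\pi(0,0)$.

For part (ii), evaluate all functions at time zero and write

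$$
2(\pi-\widetilde\beta)=(\pi-\beta)+(\widetilde\pi-\widetilde\beta)+(D-\widetilde D).
$$

The first term has absolute value $(D^2-4Q)^{1/2}\ge\kappa$. The second has the same sign or is zero, by the choice of root. The functions $\Delta\lambda_z$ are bounded in $C^4$, and their integrals over intervals are $O(\eta_m)$ by (S9). By the Arzelà–Ascoli theorem, they tend to zero in $C^1$, uniformly over such pairs of models. The third term therefore tends to zero uniformly. For large $m$, Lemma 1 applies with $\kappa/4$ in place of $\kappa$.

For part (iii), take any sequence in $\mathcal M_L$ whose distance from the true law tends to zero. Every subsequence has a further subsequence along which $(\lambda_z,\nu_z,\gamma_z,c)$ converges in $C^3$. By (S9), the limiting observed hazards are the true ones. Passing to the limit in (3) shows that the limit of $\widetilde\theta$ is a solution, so it equals $\theta$. Hence $\widetilde\beta(0,0)\to\beta(0,0)$ along the whole sequence. Lemma 1 again applies with $\kappa/4$ to all retained models once $m$ is large. ∎

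## E Proof of Theorem 5

### E.1 Two nearby models

Use equal allocation and $C=t^*$. The first model is the unconfounded model of Appendix C.1, which is valid for every $t^*$ and has $\Delta_{\rm DE}\equiv0$. For the second, put

$$
e_m=(m\log m)^{-1/2},\qquad r_m=m^{-1/20},\qquad \xi(u)=\frac{e_mu}{(u+r_m)^3}.
$$

The $C^4$ norm of $\xi$ is $O(e_mr_m^{-6})=o(1)$. Take

$$
a_z=1+z,\qquad b_z=3,\qquad \gamma_z(u)=1-\frac{\xi(u)}{1+z},\qquad K(s,u)=\exp\Big\{-\int_s^u(v-s)\xi(v)\,dv\Big\}.
$$

We must check that $K$ comes from processes $(V,W)$. Its formula defines a function on $[0,t^*]^2$ that tends to one in $C^4$. Hence

$$
q(s,u)=\partial_s\partial_u\{K(s,u)-K(s,0)K(0,u)\}
$$

tends to zero in $C^2$. Extend $q$ to a periodic function on a larger square with comparable $C^2$ norm. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients are absolutely summable, with sum $o(1)$. We can therefore write

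$$
q(s,u)=\sum_j\sigma_jf_j(s)q_j(u),\qquad \sigma_j\ge0,\quad |f_j|,|q_j|\le1,\quad \sigma:=\sum_j\sigma_j=o(1).
$$

Draw $j$ with probability $\sigma_j/\sigma$, draw one independent fair sign, and define

$$
e^{-\int_0^sV}=K(s,0)\pm\sqrt\sigma\int_0^sf_j,\qquad e^{-\int_0^uW}=K(0,u)\pm\sqrt\sigma\int_0^uq_j.
$$

The expected product is $K(s,u)$. The processes $V,W$ are uniformly $o(1)$, so all hazards are positive for large $m$.

In this model,

$$
c(s,u)=\xi(u),\qquad k_z(s,u)=1+z-\int_s^u\xi,\qquad \lambda_z=1+z,\qquad \nu_z=3,\qquad \theta=\xi/2.
$$

Also $D=1$, $\beta(0,0)=0$ and $\pi=1+o(1)$ uniformly. Both models therefore belong to the class in the theorem for large $m$.

### E.2 Distance between the laws and between the effects

The observed laws differ only in the hazards after onset. These equal 4 in the first model. In the second, (S3) gives

$$
|h_z(s,u)-4|=\xi(u)\Big|\frac1{k_z(s,u)}-\frac1{1+z}+u-s\Big|\lesssim u\,\xi(u).
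$$

The Kullback–Leibler divergence of the second law from the first is thus

$$
\frac12\sum_z\iint_{\mathcal T}g_z\Big(h_z\log\frac{h_z}4-h_z+4\Big)\lesssim\int_0^{t^*}u^3\xi(u)^2\,du\lesssim e_m^2\log m=\frac1m.
$$

For $m$ observations, the divergence is bounded by a constant $M$. Every test between the two models then has maximal error probability at least $e^{-M}/4$ (Tsybakov, 2009, Theorem 2.2).

By (2), the direct effect in the second model is

$$
\Delta_{\rm DE}(t)=\int_0^tg_0(s,t)\Big\{1-e^{-\frac12\int_s^t\xi}\Big\}\,ds\gtrsim\int_0^tu\,\xi(u)\,du\gtrsim e_m\log m=\Big(\frac{\log m}m\Big)^{1/2}.
$$

The total effects differ by only $O\{\int_0^tu^2\xi(u)\,du\}=O(e_m)$. The indirect effects are therefore also separated by at least a constant multiple of $(\log m/m)^{1/2}$. An estimator whose error is less than half the separation selects the correct model, so the testing bound proves both claims. ∎
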